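\documentclass{amsart}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand*\dif{\mathop{}\!\mathrm{d}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[The MLE of locally stationary Hawkes processes]{A short proof of the central limit theorem for the maximum likelihood estimator of locally stationary Hawkes processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deschatre, Gruet and Lotz found the limit law of the maximum likelihood estimator (\textsc{mle}) for a multivariate non-linear Hawkes process whose baseline and reproduction rate vary slowly in time, the true parameter being allowed on the boundary. We give a short proof of their theorem. Its main step, a law of large numbers for functionals of the intensity, is reduced to one contraction estimate and one variance computation for the driving Poisson measure. The proof uses no division of time into blocks, no resolvent and no ergodic theorem. It differentiates the model once, at the true parameter only.

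\medskip
\noindent\textbf{Mathematics Subject Classification (2020)}: 62F12, 60G55.\\
\textbf{Keywords}: Hawkes processes, local stationarity, maximum likelihood, Poisson embedding.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and motivation}
In a locally stationary Hawkes process \cite{RSS}, the rate of spontaneous events and the strength of self-excitation change on the scale of the observation window $[0,T]$. Deschatre, Gruet and Lotz \cite{DGL} study the $K$-variate model with intensity
\begin{equation}\label{eq:DGL}
\lambda^T_{k,t}(\vartheta)=\Phi_k\Big[\mu_k\big(\tfrac tT,\eta\big)+\sum_{l=1}^K\int_0^t g\big(\tfrac tT,\varpi\big)\varphi_{kl}(t-s,\eta)\dif N^T_{l,s}\Big],\qquad \vartheta=(\eta,\varpi)\in\Theta .
\end{equation}
Their main result \cite[Theorem 1]{DGL} concerns the ordinary \textsc{mle} $\hat\vartheta_T$, computed from the whole trajectory. It says that $\sqrt T(\hat\vartheta_T-\vartheta^*)$ converges in law to the projection of a Gaussian vector on the tangent cone of $\Theta$ at $\vartheta^*$. This extends the stationary theory of Ogata \cite{Ogata} and of Clinet and Yoshida \cite{CY}. It also extends the theorem of Kwan, Chen and Dunsmuir \cite{KCD} on linear univariate processes with a varying baseline.

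\subsection{Contributions}
We give a shorter proof of this theorem, including the multivariate, non-linear and boundary cases. No result on Hawkes processes or on constrained estimation is taken for granted. The outside tools are four textbook facts, stated in Section~\ref{sec:org}.

The proof also needs less: one derivative in $\vartheta$ instead of three, no second derivative of $\Phi_k$, and non-degeneracy of the integrated information only. Remarks~\ref{rem:compare} and~\ref{rem:ident} compare the two sets of hypotheses. They spell out the conventions used in the proofs of \cite{DGL} and correct its identifiability condition, which is insufficient as printed.

\subsection{Relation to other works and principle of the proof}
The difficulty is to find the limit of time averages of functionals of the intensity. In \cite{KCD} and \cite{DGL}, the window is cut into blocks of intermediate length, and on each block the process is compared with a stationary one. An ergodic theorem is then made uniform over the family of stationary processes, and the blocks are assembled into a Riemann sum. Blocks also underlie the law of large numbers for locally stationary time series in \cite{DRW}. In \cite{DGL} this programme, together with the moment bounds, takes ten lemmas and three renewal inequalities. The theorem then follows from the general results of \cite{CY} and \cite{Andrews}.

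We keep the stationary approximation, and the Poisson embedding and Picard iteration of Br\'emaud and Massouli\'e \cite{BM}. What we remove is every uniform approximation in time. If $\tau$ is the time shift of the driving Poisson measure, a time average can be written exactly as
\[
\int_0^1 Y^{x,T}\circ\tau_{xT}\dif x ,
\]
where $Y^{x,T}$ is the functional seen from time $xT$. For each \emph{fixed} $x$, the variable $Y^{x,T}$ converges to its stationary version, because the upper limit $e$ of the coupling error satisfies $e\le Be$ for a subcritical matrix $B$. For each \emph{fixed} pair $x\neq y$, the times $xT$ and $yT$ move apart, so the corresponding terms decorrelate. Dominated convergence in $(x,y)$ finishes the argument. The covariance computation is the classical one for mixing transformations, as in \cite{BH}.

The statistical part adapts known ideas. Following Ibragimov and Has'minskii \cite{IH}, we control the likelihood through moments of its increments. Following Pollard \cite{Pollard}, we use a quadratic expansion with a weighted remainder in place of the Hessian. The final projection argument goes back to Chernoff \cite{Chernoff} and Geyer \cite{Geyer}.

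\section{Setting}

\subsection{Model and assumptions}
Let $\Theta\subset\R^m$ be compact and let $\vartheta^*\in\Theta$ be the true parameter. To shorten \eqref{eq:DGL}, put $\kappa_{kl}(x,s,\vartheta)=g(x,\varpi)\varphi_{kl}(s,\eta)$, so that
\[
\lambda^T_{k,t}(\vartheta)=\Phi_k\Big[\mu_k\big(\tfrac tT,\vartheta\big)+\sum_{l}\int_0^t \kappa_{kl}\big(\tfrac tT,t-s,\vartheta\big)\dif N^T_{l,s}\Big].
\]
All functions are Borel, and integrals over the past of $t$ exclude $t$. Let $\Prob^T_\vartheta$ be the law on $[0,T]$ of the point process with this intensity. The \textsc{mle} $\hat\vartheta_T$ is any measurable maximiser over $\Theta$ of
\[
\mathcal L_T(\vartheta)=\sum_k\Big(\int_0^T\log\lambda^T_{k,t}(\vartheta)\dif N^T_{k,t}-\int_0^T\lambda^T_{k,t}(\vartheta)\dif t\Big).
\]

\begin{assumption}\label{A1}
Each $\Phi_k\colon\R\to[\varepsilon,\infty)$ is $1$-Lipschitz, where $\varepsilon>0$.
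\end{assumption}

We fix a Borel version $\Phi_k'$ of the almost everywhere derivative, with $|\Phi_k'|\le1$.

\begin{assumption}[Stability]\label{A2}
With $\bar\kappa_{kl}(s)=\sup_{x}|\kappa_{kl}(x,s,\vartheta^*)|$, the matrix $B=\int_0^\infty\bar\kappa(s)\dif s$ has spectral radius less than $1$.
\end{assumption}

Call a function $f$ on $[0,1]\times\Theta$ \emph{$c$-regular} if it is bounded by $c$, continuous in $x$ and $c$-Lipschitz in $\vartheta$, and if for each $x$
\[
f(x,\vartheta)-f(x,\vartheta')=\dot f(x)\cdot(\vartheta-\vartheta')+o(|\vartheta-\vartheta'|)\quad\text{as }\vartheta,\vartheta'\to\vartheta^*\text{ in }\Theta,
\]
where $\dot f$ is continuous and $|\dot f|\le c$.

\begin{assumption}[Regularity]\label{A3}
The $\mu_k$ are $c$-regular for some $c$. The $\kappa_{kl}(\cdot,s,\cdot)$ are $b(s)$-regular, where $b\in L^q(\R_+)$ for all $1\le q<\infty$.
\end{assumption}

\begin{assumption}[Identifiability]\label{A4}
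If $\Prob^T_\vartheta=\Prob^T_{\vartheta^*}$ for all $T\ge1$, then $\vartheta=\vartheta^*$.
\end{assumption}

\subsection{Asymptotic law of the \textsc{mle}}
For $x\in[0,1]$, let $N^{x,\infty}$ be the stationary Hawkes process whose coefficients are frozen at $(x,\vartheta^*)$. It is constructed in Proposition~\ref{prop:moments}. Its intensity at time $0$ is $\Phi_k(Z^x_k)$, where
\[
Z_k^x=\mu_k(x,\vartheta^*)+\sum_l\int_{-\infty}^0\kappa_{kl}(x,-s,\vartheta^*)\dif N^{x,\infty}_{l,s}.
\]
Define $\dot Z^x_k$ by the same formula with $\dot\mu,\dot\kappa$ in place of $\mu,\kappa$. The asymptotic information is
\[
I=\sum_k\int_0^1I^{(k)}(x)\dif x,\qquad I^{(k)}(x)=\E\bigg[\frac{\Phi_k'(Z^x_k)^2\,\dot Z^x_k(\dot Z^x_k)^\top}{\Phi_k(Z^x_k)}\bigg].
\]

\begin{assumption}[Information]\label{A5}
\textup{(i)} For all $x$ and $k$, almost surely, $\Phi'_k$ is continuous at $Z^x_k$ or $\dot Z^x_k=0$.
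\textup{(ii)} Either $I$ or one of the matrices $I^{(k)}(x)$ is positive definite.
\end{assumption}

Part (i) holds whenever the $\Phi_k$ are $C^1$. It makes $\Phi'_k(Z_k^x)\dot Z_k^x$ the gradient of the stationary intensity, so $I$ is the matrix $I(\vartheta^*)$ of \cite{DGL}.

\begin{theorem}\label{thm}
Suppose that Assumptions \ref{A1} to \ref{A5} hold and that $\sqrt T(\Theta-\vartheta^*)$ converges to a set $H$ in the Painlev\'e--Kuratowski sense. Then $I$ is positive definite and, under $\Prob^T_{\vartheta^*}$,
\[
\sqrt T(\hat\vartheta_T-\vartheta^*)\longrightarrow\argmin_{h\in H}\big|I^{1/2}(X-h)\big|\quad\text{in law},\qquad X\sim\mathcal N(0,I^{-1}).
\]
The minimiser is almost surely unique. If $\vartheta^*$ is interior to $\Theta$, then $H=\R^m$ and the limit is $\mathcal N(0,I^{-1})$.
\end{theorem}

\begin{remark}\label{rem:compare}
The hypotheses of \cite{DGL} give \ref{A1}, \ref{A2}, \ref{A3} and \ref{A5} as follows. Plain numbers refer to that paper.
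\begin{itemize}
\item Assumptions 1 and 8 give \ref{A1}. Assumption 8 serves there as a lower bound $2\varepsilon$ on all intensities (proof of Proposition 3), which it is for non-decreasing $\Phi_k$. Replacing $\Phi_k$ by $\max(\Phi_k,\varepsilon)$ then leaves the model unchanged.
\item Assumption 2 is \ref{A2}, since $g$ and $\varphi$ are non-negative.
\item Assumptions 4, 6, 7 and 9 give \ref{A3} by the mean value inequality, with $b$ a multiple of $\sup_\eta(|\varphi|+|\partial_\eta\varphi|)$. We follow two conventions of the proofs in \cite{DGL}. The baseline and its gradient are continuous in $x$ (Section 6.5). Differentiability on $\Theta$ is meant in a sense that allows Taylor estimates (Section 6.1), as when $\Theta$ is convex or the bounds hold on a neighbourhood of $\Theta$.
\item The $\Phi_k$ are taken to be smooth (Remark 9), which gives \ref{A5}(i). Assumption 10 is the second alternative in \ref{A5}(ii).
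\end{itemize}
\end{remark}

\begin{remark}\label{rem:ident}
Assumption \ref{A4} replaces the identifiability condition \cite[Assumption 3]{DGL}, which constrains $\varphi$ only. It is the least one can ask: if two parameters give the data the same law, the conclusion of Theorem~\ref{thm} cannot hold at both. The conditions printed in \cite{DGL} do not exclude this. An example is the linear univariate model with $\mu=1$, $\varphi(s,\eta)=\eta e^{-\eta s}$ and $g=\varpi^2$, where $1\le\eta\le2$ and $\frac14\le|\varpi|\le\frac34$.
\end{remark}

\section{Conclusion}

\subsection{Findings and perspectives}
Pointwise convergence to the stationary model is enough for the asymptotic theory of the global \textsc{mle}, and the weaker hypotheses have two practical consequences.

First, in \eqref{eq:DGL} the gradient of the stationary intensity in $\varpi$ is a random multiple of the fixed vector $\partial_\varpi g(x,\varpi^*)$. Every $I^{(k)}(x)$ is therefore singular once $\varpi$ has two coordinates. Polynomial reproduction rates need the condition on $I$ itself, which \ref{A5} allows.

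Second, neither the product form nor the sign of $\kappa$ is used. Inhibition is thus covered when the activation is bounded away from zero; see \cite{DK} for stationary models of this kind with compact memory. Intensities that can vanish remain outside the method.

\section{Proofs}

\subsection{Organisation of the proofs and notation}\label{sec:org}
We state three propositions on the process, deduce Theorem~\ref{thm} in Sections~\ref{sec:cons} and~\ref{sec:thm}, and prove the propositions in Sections~\ref{sec:mom} and~\ref{sec:lln}. Translate $\Theta$ so that $\vartheta^*=0$. Constants $C$ do not depend on $x$, $t$, $\vartheta$ or $T\ge1$.

We work on the canonical space of $K$ independent unit Poisson measures $\pi_k$ on $\R\times\R_+$, with its filtration $(\mathcal F_t)$ and its measure-preserving time shifts $(\tau_t)$. A non-negative predictable process $\nu=(\nu_k)$ with bounded mean is the intensity of the point process $N[\nu]_k(\dif t)=\pi_k(\dif t\times(0,\nu_{k,t}])$. For two such processes and a function $f\ge0$, compensation gives
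\begin{equation}\label{eq:coupling}
\E\int f\dif\,\big|N[\nu]_k-N[\nu']_k\big|=\int f(t)\,\E|\nu_{k,t}-\nu'_{k,t}|\dif t .
\end{equation}
We use four standard facts.
\begin{enumerate}
\item[(F1)] \emph{Kunita's inequality} \cite[Theorem 4.4.23]{Applebaum}. For $q\ge2$ and predictable $G$,
\[
\E\Big|\int G\,(\dif N[\nu]_k-\nu_k\dif t)\Big|^q\le C_q\,\E\Big(\int G^2\nu_k\dif t\Big)^{q/2}+C_q\,\E\int|G|^q\nu_k\dif t .
\]
\item[(F2)] \emph{Kolmogorov's chaining bound} \cite[Corollary 2.2.5]{VW}. Let $q>m$, and let $\xi$ be a continuous process indexed by any subset of a ball of radius $r$ in $\R^m$. If $\|\xi_u-\xi_v\|_q\le L|u-v|$ for all $u,v$, then $\E\sup_{u,v}|\xi_u-\xi_v|\le C_{m,q}Lr$.
\item[(F3)] \emph{The martingale central limit theorem} \cite[Theorem VIII.3.22]{JS}. Let $\xi^T$ be square-integrable $\R^m$-valued martingales on $[0,1]$, null at $0$. Suppose that $\langle\xi^T\rangle_u\to c(u)$ in probability for each $u$, with $c$ continuous and deterministic, and that $\E\sum_u|\xi^T_u-\xi^T_{u-}|^3\to0$. Then $\xi^T_1\to\mathcal N(0,c(1))$ in law.
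\item[(F4)] \emph{The likelihood formula} \cite{Jacod}, \cite[Section 7.3]{DVJ}. Consider a non-explosive point process on a bounded interval, whose intensity $\nu$ is a function of an initial $\sigma$-field and of its own past. Given that $\sigma$-field, its law has density $\exp\sum_k\big(\int\log\nu_k\dif N_k-\int(\nu_k-1)\dif t\big)$ with respect to the unit Poisson law. In particular the intensity determines the law.
\end{enumerate}

The observed process and its stationary versions belong to a single family. For $x\in[0,1]$ and $T\in[1,\infty]$, put $x_t=x+t/T$, with $t/\infty=0$. We look for $N^{x,T}=N[\lambda^{x,T}]$ such that
\begin{equation}\label{eq:fixed}
\begin{gathered}
\lambda^{x,T}_{k,t}=\Phi_k\big(Z^{x,T}_{k,t}(0)\big)\ \text{ if }x_t\in[0,1],\qquad \lambda^{x,T}_{k,t}=0\ \text{ otherwise},\\
Z^{x,T}_{k,t}(\vartheta)=\mu_k(x_t,\vartheta)+\sum_l\int_{-\infty}^t\kappa_{kl}(x_t,t-s,\vartheta)\dif N^{x,T}_{l,s}.
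\end{gathered}
\end{equation}
Thus $N^{0,T}$ has law $\Prob^T_{0}$, and $N^{x,\infty}$ is the stationary process. Predictable sets of $\dif t\otimes\Prob$-measure zero almost surely carry no point, and we ignore them. Define $\dot Z^{x,T}$ with $\dot\mu,\dot\kappa$ in place of $\mu,\kappa$, and put
\[
R^{x,T}_t=1+\sum_l\int_{-\infty}^tb(t-s)\dif N^{x,T}_{l,s}.
\]

\begin{proposition}\label{prop:moments}
Equation \eqref{eq:fixed} has a unique predictable solution with bounded mean. It can be chosen measurable in $(x,t,\omega)$, with $\lambda^{0,T}_{xT+t}=\lambda_t^{x,T}\circ\tau_{xT}$ for $T<\infty$. For every $q<\infty$, $\sup_{x,T,t}\|R^{x,T}_t\|_q<\infty$.
\end{proposition}

\begin{proposition}\label{prop:local}
Let $(x_n,T_n)\to(x,\infty)$, where either $0<x<1$ or all $T_n$ are infinite. Then $Z_0^{x_n,T_n}(\vartheta)\to Z_0^{x,\infty}(\vartheta)$ for each $\vartheta$, and $\dot Z_0^{x_n,T_n}\to\dot Z_0^{x,\infty}$, in $L^1$.
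\end{proposition}

\begin{proposition}\label{prop:lln}
Let the random variables $Y^{x,T}$ be measurable in $(x,\omega)$ and bounded in $L^2$. Suppose that $Y^{x,T}\to Y^{x,\infty}$ in probability as $T\to\infty$, for each $x\in(0,1)$. Then, for $u\in[0,1]$,
\[
\int_0^uY^{x,T}\circ\tau_{xT}\dif x\longrightarrow\int_0^u\E Y^{x,\infty}\dif x\quad\text{in }L^1 .
\]
\end{proposition}

Omitting the indices $x,T,t$, we write
\[
\lambda_k(\vartheta)=\Phi_k(Z_k(\vartheta)),\qquad \lambda_k=\lambda_k(0),\qquad \ell_k(\vartheta)=\log\frac{\lambda_k(\vartheta)}{\lambda_k},\qquad S_k=\frac{\Phi_k'}{\Phi_k}(Z_k(0))\,\dot Z_k .
\]
By \ref{A1} and \ref{A3},
\begin{equation}\label{eq:env}
\varepsilon\le\lambda_k(\vartheta)\le CR,\qquad|\dot Z_k|+|S_k|\le CR,\qquad Z_k,\ \lambda_k,\ \ell_k\text{ are $CR$-Lipschitz in }\vartheta .
\end{equation}
Integrals over $[0,T]$ refer to the observed process $N=N^{0,T}$, and $\dif M_k=\dif N_k-\lambda_k\dif t$. If $Y$ is a function of the quantities above, the shift identity of Proposition~\ref{prop:moments} gives
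\begin{equation}\label{eq:avg}
\frac1T\int_0^{uT}Y^{0,T}_t\dif t=\int_0^uY^{x,T}_0\circ\tau_{xT}\dif x ,
\end{equation}
so Proposition~\ref{prop:lln} applies to time averages. Finally,
\begin{equation}\label{eq:split}
\mathcal L_T(\vartheta)-\mathcal L_T(0)=W_T(\vartheta)-TV_T(\vartheta),
\end{equation}
where
\[
W_T(\vartheta)=\sum_k\int_0^T\ell_k(\vartheta)\dif M_k,\qquad V_T(\vartheta)=\frac1T\sum_k\int_0^T\psi_k(\vartheta)\dif t,\qquad\psi_k=\lambda_k\,(e^{\ell_k}-1-\ell_k)\ge0 .
\]

\subsection{Consistency}\label{sec:cons}
One estimate handles all the martingale terms. Fix $q=m+1$ and write $\|Y\|_{(T)}=\big(\frac1T\int_0^T\E|Y_t|^{2q}\dif t\big)^{1/(2q)}$.

\begin{lemma}\label{lem:max}
Let $0\in U\subset\Theta$. Let $G_t(\vartheta)$, $\vartheta\in U$, be predictable, null at $\vartheta=0$, and $Y_t$-Lipschitz in $\vartheta$, where $Y\le CR$. Then
\[
\E\sup_{\vartheta\in U}\frac{\big|\int_0^TG(\vartheta)\dif M_k\big|}{(1+\sqrt T|\vartheta|)^{3/2}}\le C\|Y\|_{(T)} .
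\]
\end{lemma}

\begin{proof}
The pathwise integral $\xi_\vartheta=\int_0^TG(\vartheta)\dif M_k$ is continuous in $\vartheta$, since $\int_0^TR\,(\dif N_k+\lambda_k\dif t)$ has finite mean. By (F1), Jensen's inequality, Cauchy--Schwarz and Proposition~\ref{prop:moments},
\[
\E|\xi_\vartheta-\xi_{\vartheta'}|^q\le C|\vartheta-\vartheta'|^q\,T^{q/2}\,\frac1T\int_0^T\E\big[Y^q(\lambda_k^{q/2}+\lambda_k)\big]\dif t\le C\big(\sqrt T\,|\vartheta-\vartheta'|\,\|Y\|_{(T)}\big)^q .
\]
By (F2), the supremum of $|\xi_\vartheta|$ over $\sqrt T|\vartheta|\le2^j$ has mean at most $C2^j\|Y\|_{(T)}$. The shell $2^{j-1}\le1+\sqrt T|\vartheta|<2^j$ therefore contributes at most $C2^{-j/2}\|Y\|_{(T)}$. Sum over $j\ge1$.
\end{proof}

\begin{lemma}\label{lem:cons}
$\hat\vartheta_T\to0$ in probability.
\end{lemma}

\begin{proof}
The function $\psi_k(\vartheta)=\lambda_k(\vartheta)-\lambda_k-\lambda_k\ell_k(\vartheta)$ is null at $0$ and $CR^2$-Lipschitz. By Propositions~\ref{prop:moments} to~\ref{prop:lln}, for each $\vartheta$,
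\[
V_T(\vartheta)\to V(\vartheta):=\sum_k\int_0^1\E\,\psi^{x,\infty}_{k,0}(\vartheta)\dif x\quad\text{in }L^1 .
\]
The limit is Lipschitz, and the Lipschitz constant of $V_T$ has bounded mean. Taking finite nets of $\Theta$, we get $\E\sup_\Theta|V_T-V|\to0$. Lemma~\ref{lem:max} gives $\sup_\Theta|W_T|=O_\Prob(T^{3/4})$. Since \eqref{eq:split} is non-negative at $\hat\vartheta_T$, it follows that $V(\hat\vartheta_T)\to0$ in probability. By compactness it remains to show that $V(\vartheta)=0$ forces $\vartheta=0$.

Suppose $V(\vartheta)=0$. Then, for almost every $x$, $\lambda^{x,\infty}_0(\vartheta)=\lambda^{x,\infty}_0(0)$ almost surely. Fix such an $x$. For a configuration $w$ of points in $(-\infty,0)\times\{1,\dots,K\}$, let $F(w)\in\R^K$ be the difference of these two intensities when the past is $w$. Let $w_n$ be the restriction of $N^{x,\infty}$ to $(-\infty,-n]$, and let $Q_r$ be the unit Poisson law on $(-r,0)$.

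Given $\mathcal F_{-n}$, the intensity on $(-n,0)$ is at least $\varepsilon$ and is integrable for every finite configuration. By (F4), the restriction of $N^{x,\infty}$ to $(-n,0)$ has a positive conditional density with respect to $Q_n$. Also $Q_r\ll Q_n$ for $r\le n$. Hence, almost surely, $F(w+w_n)=0$ for $Q_r$-almost every $w$ and all integers $n\ge r$. Moreover
\[
|F(w+w_n)-F(w)|\le C\sum_l\int_{(-\infty,-n]}b(-s)\dif N^{x,\infty}_{l,s}\to0\quad\text{almost surely}.
\]
So $F=0$ $Q_r$-almost everywhere, for every $r$. For $T<\infty$, the past of $N^{x,T}$ at time $0$ has a density with respect to $Q_{xT}$, and therefore $\lambda_0^{x,T}(\vartheta)=\lambda_0^{x,T}(0)$ almost surely.

This holds for almost every $x$. By the shift identity, the observed process also has intensity $\lambda^T(\vartheta)$. Thus $\Prob^T_\vartheta=\Prob^T_0$ for all $T$, and $\vartheta=0$ by \ref{A4}.
\end{proof}

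\subsection{Proof of Theorem~\ref{thm}}\label{sec:thm}
\emph{Step 1: the score.} The matrix $\lambda_kS_kS_k^\top$ is bounded by $CR^2$. It is a function of $(Z_k(0),\dot Z_k)$, and by \ref{A5}(i) this function is almost surely continuous at $(Z^x_k,\dot Z^x_k)$. So the matrix converges in probability, and in $L^1$, along the sequences of Proposition~\ref{prop:local}. Taking $T_n=\infty$ shows that $I^{(k)}(x)$ is continuous in $x$. Hence $I$ is positive definite under either alternative of \ref{A5}(ii). Taking $x_n=x$ and applying Proposition~\ref{prop:lln} gives
\[
I_T(u):=\frac1T\sum_k\int_0^{uT}\lambda_kS_kS_k^\top\dif t\longrightarrow\sum_k\int_0^uI^{(k)}(x)\dif x\quad\text{in }L^1 .
\]
This is the bracket of the martingale $u\mapsto T^{-1/2}\sum_k\int_0^{uT}S_k\dif M_k$. The expected sum of the cubed norms of its jumps is $T^{-3/2}\sum_k\E\int_0^T|S_k|^3\lambda_k\dif t=O(T^{-1/2})$. By (F3), its terminal value $\Delta_T$ converges in law to $\mathcal N(0,I)$.

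\medskip
\emph{Step 2: a quadratic expansion.} By Lemma~\ref{lem:cons}, we can choose $\delta_T\to0$ with $\sqrt T\delta_T\to\infty$ such that $\hat\vartheta_T$ lies in $U_T=\{\vartheta\in\Theta:|\vartheta|\le\delta_T\}$ with probability tending to $1$. We claim that, uniformly in $h\in\sqrt T\,U_T$,
\begin{equation}\label{eq:lan}
\mathcal L_T(h/\sqrt T)-\mathcal L_T(0)=h\cdot\Delta_T-\tfrac12h^\top Ih+o_\Prob(1)\,(1+|h|^2).
\end{equation}

Let $\gamma_k\le CR$ be the Lipschitz constant of $\vartheta\mapsto\ell_k(\vartheta)-S_k\cdot\vartheta$ on $U_T$. Let $\beta_k$ be that of $\vartheta\mapsto Z_k(\vartheta)-\dot Z_k\cdot\vartheta$. The increment $\ell_k(\vartheta)-\ell_k(\vartheta')$ equals $Z_k(\vartheta)-Z_k(\vartheta')$ times the mean of $\Phi_k'/\Phi_k$ between these two values of $Z_k$. Therefore
\begin{equation}\label{eq:gamma}
\gamma_k\le\frac{\beta_k}{\varepsilon}+|\dot Z_k|\sup_{|z-Z_k(0)|\le CR\delta_T}\Big|\frac{\Phi_k'}{\Phi_k}(z)-\frac{\Phi_k'}{\Phi_k}(Z_k(0))\Big| .
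\end{equation}
Fix $x\in(0,1)$ and consider \eqref{eq:gamma} for $N^{x,T}$ at time $0$. By \ref{A3}, the Lipschitz constant of $\kappa_{kl}(x,s,\vartheta)-\dot\kappa_{kl}(x,s)\cdot\vartheta$ on $U_T$ is at most $2b(s)$ and tends to $0$ for each $s$. The corresponding constant for $\mu_k$ also tends to $0$. As the mean intensity is bounded, dominated convergence gives $\E\beta_k\to0$. The second term of \eqref{eq:gamma} tends to $0$ in probability by Proposition~\ref{prop:local} and \ref{A5}(i), because $R\delta_T\to0$ in probability. Thus $\gamma^{x,T}_{k,0}\to0$ in probability. All its moments are bounded uniformly in $x$ and $T$, so
\[
\|\gamma_k\|_{(T)}^{2q}=\int_0^1\E\big(\gamma^{x,T}_{k,0}\big)^{2q}\dif x\to0 .
\]

Lemma~\ref{lem:max}, applied to $G(\vartheta)=\ell_k(\vartheta)-S_k\cdot\vartheta$ on $U_T$, now gives
\[
W_T(h/\sqrt T)=h\cdot\Delta_T+o_\Prob(1)\,(1+|h|)^{3/2}.
\]
For the other term of \eqref{eq:split}, combine $|e^\ell-1-\ell-\ell^2/2|\le|\ell|^3\max(1,e^\ell)$ with \eqref{eq:env}. On $U_T$ this yields
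\[
\big|\psi_k(\vartheta)-\tfrac12\lambda_k(S_k\cdot\vartheta)^2\big|\le CR^4(\delta_T+\gamma_k)\,|\vartheta|^2 .
\]
The time average of $R^4(\delta_T+\gamma_k)$ tends to $0$ in $L^1$ by Cauchy--Schwarz. Hence $TV_T(h/\sqrt T)=\frac12h^\top I_T(1)h+o_\Prob(1)|h|^2$. Since $I_T(1)\to I$, this proves \eqref{eq:lan}.

\medskip
\emph{Step 3: projection.} Put $\hat h_T=\sqrt T\hat\vartheta_T$, $X_T=I^{-1}\Delta_T$ and $|h|_I=|I^{1/2}h|$. The left side of \eqref{eq:lan} is non-negative at $\hat h_T$ and $I$ is positive definite, so $\hat h_T=O_\Prob(1)$. Let $(\hat h,X)$ be the limit in law of $(\hat h_T,X_T)$ along a sequence $T\to\infty$. By Step 1, $X\sim\mathcal N(0,I^{-1})$.

The set $H$ is the intersection over $n$ of the closures of $\bigcup_{T\ge n}\sqrt T\,\Theta$. By the portmanteau theorem, $\hat h\in H$ almost surely. Each $h\in H$ is a limit of points $h_T\in\sqrt T\,\Theta$, and these lie in $\sqrt T\,U_T$ for large $T$. Comparing \eqref{eq:lan} at $\hat h_T$ and at $h_T$, and completing the square, gives
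\[
|X_T-\hat h_T|_I^2\le|X_T-h_T|_I^2+o_\Prob(1).
\]
So $|X-\hat h|_I\le|X-h|_I$ almost surely. Letting $h$ run through a countable dense subset of $H$, we see that $\hat h$ is almost surely a nearest point of $H$ to $X$.

Uniqueness follows from a classical argument. The function $d(y)=\min_{h\in H}|y-h|_I^2$ is locally Lipschitz. By Rademacher's theorem it is almost surely differentiable at $X$. If $h$ is nearest to $X$, the function $y\mapsto|y-h|_I^2-d(y)$ is minimal at $X$. Then $\nabla d(X)=2I(X-h)$, which determines $h$. Every subsequential limit of $\hat h_T$ thus has the stated law. \qed

\subsection{Proof of Proposition~\ref{prop:moments}}\label{sec:mom}
Let $v=\sum_{n\ge0}B^n\mathbf 1$. Then $Bv=v-\mathbf 1\le av$ coordinatewise, for some $a<1$. For $q\ge1$ put $[\nu]_q=\max_k\sup_t\|\nu_{k,t}\|_q/v_k$. Let $\mathcal T\nu$ be the intensity given by \eqref{eq:fixed} when $N^{x,T}$ is replaced by $N[\nu]$, with divergent integrals set to $0$. By \ref{A1} and \eqref{eq:coupling},
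\begin{equation}\label{eq:contr}
[\mathcal T\nu-\mathcal T\nu']_1\le a\,[\nu-\nu']_1 .
\end{equation}

Let $q\ge2$ and $0\le f\le b$. Split $N[\nu]_l$ into its compensator and its martingale part. Minkowski's inequality and (F1) give, with $y=v_l[\nu]_q$,
\begin{equation}\label{eq:shot}
\Big\|\int_{-\infty}^tf(t-s)\dif N[\nu]_{l,s}\Big\|_q\le\|f\|_{L^1}\,y+C_q\big(\|b\|_{L^2}\,y^{1/2}+\|b\|_{L^q}\,y^{1/q}\big).
\end{equation}
Only the first term is linear in $y$. Since $(\mathcal T\nu)_{k,t}\le C+\sum_l\int_{-\infty}^t\bar\kappa_{kl}(t-s)\dif N[\nu]_{l,s}$, we obtain
\[
[\mathcal T\nu]_q\le a[\nu]_q+C_q'\big(1+[\nu]_q\big)^{1/2}\le\tfrac{1+a}2\,[\nu]_q+C_q'' .
\]
The iterates $\mathcal T^n0$ are therefore bounded in every $[\,\cdot\,]_q$, uniformly in $n$, $x$ and $T$. By \eqref{eq:contr} they converge in $[\,\cdot\,]_1$, and almost surely for each $t$, to the unique fixed point.

Take $\lambda^{x,T}=\limsup_n\mathcal T^n0$. Predictability, joint measurability and the shift identity (stationarity when $T=\infty$) hold for each iterate by induction, and pass to the limit. Fatou's lemma bounds $[\lambda^{x,T}]_q$, and \eqref{eq:shot} with $f=b$ bounds $\|R^{x,T}_t\|_q$. \qed

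\subsection{Proof of Propositions~\ref{prop:local} and~\ref{prop:lln}}\label{sec:lln}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Use the superscript $n$ for $(x_n,T_n)$, and none for $(x,\infty)$. Fix $t$. The points $x_n+t/T_n$ tend to $x$ and lie in $[0,1]$ for large $n$. Replacing them by $x$ in the coefficients of $Z^n_t$ costs $o(1)$ in $L^1$, by continuity in $x$, domination by $b$ and the bound on the mean intensity. So \eqref{eq:coupling} gives
\begin{equation}\label{eq:loc}
\E|Z^n_{k,t}(\vartheta)-Z_{k,t}(\vartheta)|\le o(1)+\sum_l\int_0^\infty|\kappa_{kl}(x,s,\vartheta)|\;\E|\lambda^n_{l,t-s}-\lambda_{l,t-s}|\dif s .
\end{equation}
Let $e_k=\sup_t\limsup_n\E|\lambda^n_{k,t}-\lambda_{k,t}|$, which is finite by Proposition~\ref{prop:moments}. Take $\vartheta=0$ in \eqref{eq:loc}. By \ref{A1} and the reverse Fatou lemma, $e\le Be$. Hence $e\le B^je$ for all $j$, and $e=0$ by \ref{A2}. The right side of \eqref{eq:loc} now tends to $0$ for every $\vartheta$, by dominated convergence. The same inequality holds for $\dot Z$, with $\dot\kappa$ in place of $\kappa$.
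\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lln}]
For $\xi,\zeta\in L^2$, we have $\Cov(\xi,\zeta\circ\tau_t)\to0$ as $|t|\to\infty$. Indeed, if both depend on the Poisson measures in a bounded time interval only, the two variables are independent for large $|t|$, and such variables are dense in $L^2$.

Shifts preserve $\Prob$, so replacing $Y^{x,T}$ by $Y^{x,\infty}$ changes the integral by at most $\int_0^1\E|Y^{x,T}-Y^{x,\infty}|\dif x$ in $L^1$. This tends to $0$ by uniform integrability and dominated convergence. The new integral has mean $\int_0^u\E Y^{x,\infty}\dif x$, and
\[
\Var\int_0^uY^{x,\infty}\circ\tau_{xT}\dif x=\int_0^u\!\!\int_0^u\Cov\big(Y^{x,\infty},\,Y^{y,\infty}\circ\tau_{(y-x)T}\big)\dif x\dif y .
\]
The integrand is bounded and tends to $0$ whenever $x\ne y$. The variance therefore tends to $0$.
\end{proof}

\end{document}
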